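# Minimax exponents for autoregressive errors in rough additive models: A median law for the characteristic roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the parameters of an AR($p$) error process can be estimated in an additive time series regression whose covariate effects have Hölder smoothness $0\le s<1/4$. The data are geometrically mixing, the errors have conditional mean zero given any lead or lag of the covariates, and the trend and the design density are Lipschitz. Let the mixing coefficients of the covariates be $O(a^k)$, let $\lambda_1,\dots,\lambda_p$ be the characteristic roots of the errors, and put $\kappa_i=\log|\lambda_i|/\log a$. We prove that the local minimax rate at any interior parameter value is $T^{-\nu+o(1)}$, where
$$
\nu=\frac12-\Big(\frac12-2s\Big)\min\Big\{\operatorname{median}\Big(\kappa_1,\kappa_1,\dots,\kappa_p,\kappa_p,\frac1{1+4s}\Big),\ \frac1{1+2s}\Big\}.
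$$
The exponent thus depends on the base of the mixing rate and on the middle roots of the autoregression. It is attained by a single estimator that uses $s$ and $a$ but not the roots. The lower bound holds already for Gaussian errors that are independent of uniformly distributed covariates.

**KEYWORDS** additive model, correlated errors, minimax lower bound, mixing, semiparametric

## 1 | INTRODUCTION

When a regression function is rough, part of it remains in the residuals of any fit. If the covariates are serially dependent, this remainder is serially dependent too, and it can be mistaken for correlation in the errors. We quantify this effect in the model of Vogt and Walsh (2019),
$$
Y_{t,T}=m_\theta(t)+m_0\Big(\frac tT\Big)+\sum_{j=1}^d m_j(X_t^j)+\varepsilon_t\qquad\text{for }t=1,\dots,T, \tag{1}
$$
where $m_\theta$ is periodic, $m_0$ is a trend and $\{\varepsilon_t\}$ is an AR($p$) process with parameter $\phi$. Those authors estimate $\phi$ at the rate $T^{-1/2}$ when the component functions have Lipschitz second derivatives. We ask how much of this accuracy can be kept when $m_1,\dots,m_d$ have little or no smoothness.

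Earlier work on $\phi$ is mainly concerned with conditions for the parametric rate. See Hall and Van Keilegom (2003) and Shao and Yang (2011) for trends, and Truong and Stone (1994), Schick (1994) and Lin, Pourahmadi, and Schick (1999) for random covariates. The closest published minimax results that we know of concern the error variance with independent observations. For $s<1/4$, its rate is $T^{-2s}$ under a regular design (Wang, Brown, Cai, & Levine, 2008). Under a random design it is $T^{-4s/(1+4s)}$ (Robins, Li, Tchetgen, & van der Vaart, 2008; Shen, Gao, Witten, & Han, 2020; Aronow & Lopatto, 2026).

In this paper, we determine the local minimax exponent of $\phi$ for every order $p$ and every $0\le s<1/4$, under the assumptions in Section 4.1. Unlike the exponents above, it depends on the value of the parameter and on how fast the covariates mix.

The reason is as follows. At lag $h$, the unresolved part of the regression function produces a covariance that decays like $a^h$, whereas a characteristic root $\lambda_i$ contributes a multiple of $\lambda_i^h$. A large root can therefore be measured at lags of order $\log T$, and it supplies two numbers: its location and its amplitude. The error variance supplies one more. There are $p+1$ unknowns, so the accuracy is that of the $(p+1)$th best of these $2p+1$ measurements, unless the first few autocovariances do better. Our main result is that no procedure improves on this count.

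Several of our tools have a history. Long lags were used to remove short-memory contamination by Walker (1960) and Gersch (1970). Our autocovariance estimator combines the projection view of additive fitting in Mammen, Linton, and Nielsen (1999) with the double sample splitting of Newey and Robins (2018). The lower bound uses Gaussian moment matching as in Wang et al. (2008) and Shen et al. (2020). Like Aronow and Lopatto (2026), we randomize the design law together with the regression function, use Hermite polynomials, and compare likelihoods on clusters of nearby design points. Here the construction must hide discrepancies at a growing number of lags in one stationary scalar covariate with a prescribed mixing rate.

Section 2 describes the model and Section 3 the estimator. Section 4 contains the results, Section 5 gives examples, and Section 6 discusses extensions and limitations. The proofs are in the appendices.

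## 2 | MODEL

We observe $(Y_{t,T},X_t)$ for $t=1,\dots,T$ from (1), with $X_t\in[0,1]^d$. The integers $d$, $p$ and the period $\theta$ are fixed and known. We normalize $\mathbb E\,m_j(X_t^j)=0$ for $j\ge1$ and write
$$
m(x)=\sum_{j=1}^d m_j(x_j),\qquad \mu_t=m_\theta(t)+m_0(t/T).
$$
The errors form the causal stationary process $\varepsilon_t=\sum_{i=1}^p\phi_i\varepsilon_{t-i}+\eta_t$, where the $\eta_t$ are martingale differences with variance $\sigma^2$. The characteristic roots are defined by
$$
F(z)=z^p-\phi_1z^{p-1}-\dots-\phi_p=\prod_{i=1}^p(z-\lambda_i),\qquad 1>|\lambda_1|\ge\dots\ge|\lambda_p|>0.
$$
The function $P(z)=F(z)F(1/z)/\sigma^2$ is a real polynomial of degree $p$ in $z+1/z$. The error autocovariances are
$$
\gamma(h)=\gamma(h;\phi,\sigma^2)=\frac1{2\pi \mathrm i}\oint_{|z|=1}\frac{z^{h-1}}{P(z)}\,dz. \tag{2}
$$

Let $s\in[0,1/4)$ be the smoothness of $m_1,\dots,m_d$, and let $a\in(0,1)$ be the base of the mixing rate of the covariates. With $\kappa_i=\log|\lambda_i|/\log a$, define
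$$
\kappa(\phi)=\min\Big\{\operatorname{median}\Big(\kappa_1,\kappa_1,\dots,\kappa_p,\kappa_p,\frac1{1+4s}\Big),\frac1{1+2s}\Big\},\qquad
\nu(\phi)=\frac12-\Big(\frac12-2s\Big)\kappa(\phi). \tag{3}
$$

## 3 | ESTIMATION PROCEDURE

Put $M=T^{1/2-2s}$ and let $H$ be the smallest integer with $a^HM\le1$, so that $H\asymp\log T$. The accuracy available at lag $h$ will turn out to be
$$
e_0=T^{-1/2}M^{1/(1+4s)}=T^{-4s/(1+4s)},\qquad e_h=T^{-1/2}\max\{1,a^hM\}^{1/(1+2s)}\quad(h\ge1).
$$
We shall use repeatedly that
$$
e_h^{1+2s}\,T^{3s}=\max\{a^h,M^{-1}\}\quad(h\ge1),\qquad e_h\le T^{-3s/(1+2s)}\le T^{-2s}\quad(h\ge0). \tag{4}
$$

Cut the sample into $8n$ consecutive blocks of length $b=2\theta\lceil\log^2T\rceil$, where $n=\lfloor T/(8b)\rfloor$. For $i=0,\dots,3$, let $\mathcal T_i$ be the union of the blocks whose number is $2i+1$ modulo 8. Let $\mathcal T_3'$ consist of the second halves of the blocks in $\mathcal T_3$.

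### 3.1 | Estimation of $\mu_t$ and of the design density

Divide $[0,1]$ into $\lceil T^{1/4}\rceil$ equal bins. Let $\tilde\mu_t$ be the average of the $Y_{u,T}$ with $u\in\mathcal T_0$, $u\equiv t \pmod\theta$, and $u/T$ in the same bin as $t/T$. Set $Z_t=Y_{t,T}-\tilde\mu_t$.

With the same bins, compute from $\mathcal T_0$ the histograms of all one- and two-dimensional marginals of $X_t$. Among the densities allowed for $p_X$ in (H2) below, let $\tilde p_X$ minimize the largest supremum distance between its marginals and these histograms.

### 3.2 | Estimation of the autocovariances

Let $\mathcal V_K$ be the space of additive functions whose components are constant on each of $K$ equal bins. Let $\mathcal K_K$ be the reproducing kernel of $\mathcal V_K$ in $L^2(\tilde p_X)$, and put
$$
\hat m_{i,K}(x)=\frac1{|\mathcal T_i|}\sum_{t\in\mathcal T_i}\mathcal K_K(x,X_t)Z_t\qquad\text{for }i=1,2.
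$$
With $K_h=T\lceil Te_h^2\rceil$, we define, for $0\le h<H+2p$,
$$
\hat\gamma(h)=\frac1{|\mathcal T_3'|}\sum_{t\in\mathcal T_3'}\{Z_t-\hat m_{1,K_h}(X_t)\}\{Z_{t-h}-\hat m_{2,T}(X_{t-h})\}.
$$
Both fits use at least $T$ bins. They are very noisy but have small bias, and their noise is averaged out in $\hat\gamma(h)$.

### 3.3 | Estimation of the AR parameters

Let $(\hat\phi,\hat\sigma^2)$ minimize
$$
\max_{0\le h<H+2p}\ |\hat\gamma(h)-\gamma(h;\phi,\sigma^2)|/e_h
$$
over the parameter set in (H5) below.

## 4 | ASYMPTOTICS

### 4.1 | Assumptions

Let $\mathcal P(s,a)$ be the class of models satisfying the following conditions.

- **(H1)** *The process $\{(X_t,\varepsilon_t)\}$ is strictly stationary with $\beta$-mixing coefficients at most $C_0a_0^k$. The $\alpha$-mixing coefficients of $\{X_t\}$ are at most $C_0a^k$.*
- **(H2)** *The density $p_X$ of $X_t$ is $C_0$-Lipschitz with values in $[1/C_0,C_0]$. The densities of $(X_t,X_{t+k})$, $k\geq1$, are bounded by $C_0$.*
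- **(H3)** *The trend $m_0$ is $C_0$-Lipschitz. For $j\ge1$, $|m_j|\le C_0$ and $|m_j(x)-m_j(y)|\le C_0|x-y|^s$.*
- **(H4)** *For all $k\in\mathbb Z$, $\mathbb E[\varepsilon_t|X_{t+k}]=0$ and $\mathbb E[\varepsilon_t^4|X_{t+k}]\le C_0$.*
- **(H5)** *We have $\sigma^2\in[1/C_0,C_0]$ and $\phi\in\Phi$, a compact set of causal parameters with $\phi_p\ne0$.*

For $s=0$, (H3) only bounds the measurable functions $m_1,\dots,m_d$. The first part of (H4) is the condition in corollary 1 of Vogt and Walsh (2019), imposed at all lags instead of only $|k|\le p$.

The constant $a_0<1$ is fixed above $a$ and above all root moduli on $\Phi$. We take $C_0\ge2$ so large that Gaussian autoregressions with $\phi\in\Phi$ and $\sigma^2\in[1/2,2]$ have fourth moment at most $C_0$ and $\beta$-mixing coefficients at most $(C_0-1)a_0^k$.

Throughout, $\Lambda=\exp(\sqrt{\log T})$. The letters $C$ and $c$ denote positive constants that do not depend on $T$ or on the member of the class.

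### 4.2 | Asymptotics for the autocovariances

**Theorem 1.** *Let $0\le s<1/4$. Uniformly over $\mathcal P(s,a)$, with probability tending to one,*
$$
|\hat\gamma(h)-\gamma(h)|\le C(\log T)^4e_h\qquad\text{for all }0\le h<H+2p.
$$

The next theorem is a converse. Discrepancies slightly below $e_h$, with arbitrary signs, can be concealed at all lags up to $H$ simultaneously.

**Theorem 2.** *Let $0<s<1/4$. There is a constant $A=A(s,a)$ with the following property. Let $\gamma_+$ and $\gamma_-$ be autocovariance functions, possibly depending on $T$, whose spectral densities are uniformly bounded away from zero. Suppose that $\Delta_h=\{\gamma_-(h)-\gamma_+(h)\}/2$ satisfies*
$$
|\Delta_h|\le\Lambda^{-A}e_h\quad(0\le h\le H),\qquad T\sum_{h>H}\Delta_h^2\to0. \tag{5}
$$
*Then there are finite mixtures $\mathbb P_+$ and $\mathbb P_-$ of laws of the sample whose total variation distance tends to zero. For large $T$, each law in the mixture $\mathbb P_\pm$ follows (1) and has these properties:*

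- *(a) The errors are centered Gaussian with autocovariance $\gamma_\pm$ and are independent of $\{X_t\}$.*
- *(b) The process $\{X_t\}$ is stationary with $\beta$-mixing coefficients at most $a^k$. Each $X_t$ is uniform on $[0,1]^d$, and the densities of $(X_t,X_{t+k})$ are at most 2.*
- *(c) All component functions other than $m_1$ vanish. The supremum norm and the $s$-Hölder constant of $m_1$ are at most 1.*

### 4.3 | Asymptotics for the AR parameters

**Theorem 3.** *Let $0\le s<1/4$. Uniformly over $\mathcal P(s,a)$, with probability tending to one,*
$$
|\hat\phi-\phi|\le C(\log T)^{2p+4}\,T^{-\nu(\phi)}.
$$

Our main result shows that this exponent cannot be improved near any interior parameter value. Let $\mathcal P_T(\phi^0)$ be the part of $\mathcal P(s,a)$ on which $|\phi-\phi^0|\le1/\log T$.

**Theorem 4.** *Let $0<s<1/4$ and let $\phi^0$ be an interior point of $\Phi$. For some constant $C$,*
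$$
\liminf_{T\to\infty}\ \inf_{\check\phi}\ \sup_{\mathbb P\in\mathcal P_T(\phi^0)}\mathbb P\Big(|\check\phi-\phi|>e^{-C\sqrt{\log T}}\,T^{-\nu(\phi^0)}\Big)\ge\frac12,
$$
*where the infimum runs over all estimators. This remains true if the errors are required to be Gaussian and independent of the covariates, and (b) and (c) of Theorem 2 are imposed.*

Define the local minimax error $\mathcal R_T(\phi^0)$ as the infimum of those $r$ for which some estimator satisfies $\mathbb P(|\check\phi-\phi|>r)\le1/4$ throughout $\mathcal P_T(\phi^0)$.

**Corollary 1.** *For $0\le s<1/4$ and every interior point $\phi^0$ of $\Phi$,*
$$
\mathcal R_T(\phi^0)=T^{-\nu(\phi^0)+o(1)}.
$$
*For $s=0$, the exponent is $\frac12(1-\kappa_{\lfloor p/2\rfloor+1})_+$. Hence, with merely bounded covariate effects, a polynomial rate is attainable if and only if more than half of the characteristic roots exceed $a$ in modulus.*

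## 5 | EXAMPLES

For odd $p$, the median in (3) is $\kappa_{(p+1)/2}$. In particular, for AR(1) errors,
$$
\nu(\phi)=\max\Big\{\frac{3s}{1+2s},\ \frac12-\Big(\frac12-2s\Big)\frac{\log|\phi|}{\log a}\Big\},
$$
with a transition at $|\phi|^{1+2s}=a$.

For even $p$, the median is the point of $[\kappa_{p/2},\kappa_{p/2+1}]$ nearest to $1/(1+4s)$. The variance exponent $4s/(1+4s)$ then appears as a third regime on an open set of parameters.

The following table takes $s=1/10$ and $a=1/4$.

| Characteristic roots | Exponent $\nu$ |
|---|---|
| 0.1 | 0.250 |
| 0.5 | 0.350 |
| 0.9, 0.1 | 0.286 |
| 0.9, 0.2, 0.1 | 0.250 |
| 0.9, 0.8, 0.1 | 0.452 |

The root 0.1 is estimated much more accurately in the last row than in the first, although the last model has more parameters. It is recovered there from the amplitudes of the two large roots.

## 6 | EXTENSIONS

### 6.1 | Other error structures

Neither the proof of Theorem 1 nor Theorem 2 uses the autoregressive form of the errors. For other covariance models, they reduce the question of the rate to a deterministic one about the weights $e_h$. For example, apply Theorem 2 to two MA(1) processes with equal variances. For $0<s<1/4$, the lag-one covariance of MA(1) errors then has minimax exponent $3s/(1+2s)$, whatever the value of $a$.

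### 6.2 | Limitations

Our bounds identify the exponent but leave a subpolynomial gap. The estimator uses $s$ and $a$, and we have not studied adaptation to them. Finally, the use of long lags relies on (H4), so Theorem 3 does not cover general feedback from the errors to later covariates.

## APPENDIX A: AUXILIARY RESULTS

A *slab* is a subset of $[0,1]^d$ obtained by restricting one coordinate to one of $K$ equal bins.

**Lemma 1.** *Let $w$ be a density with values in $[1/C_0,C_0]$. Suppose that $g\in\mathcal V_K$ satisfies $|\int_Egw|\le1/K$ for every slab $E$. Then $\|g\|_\infty\le C$. Consequently, the $L^2(w)$-projection onto $\mathcal V_K$ is bounded in supremum norm uniformly in $K$, and its kernel satisfies*
$$
|\mathcal K_K(x,y)|\le CK,\qquad \int|\mathcal K_K(x,y)|\,dx\le C.
$$

*Proof.* Write $g=\sum_jg_j$ with $\int g_j=0$ for $j\ge2$, so that $\|g\|_2^2=\sum_j\|g_j\|_2^2$. Expanding each $g_j$ in slab indicators gives
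$$
\|g\|_2^2\le C_0\int g^2w\le C_0\sum_j\|g_j\|_1\le C\|g\|_2.
$$
On a slab $E$ in direction $j$, we then have
$$
|g_j|\int_Ew\le K^{-1}+C_0K^{-1}\sum_{i\ne j}\|g_i\|_1\le C/K.
$$
This proves the first claim, and the bound on the projection follows.

Let $E_1,\dots,E_d$ be the slabs containing $y$. The function $\mathcal K_K(\cdot,y)-\sum_j1_{E_j}/\int_{E_j}w$ has $w$-integral $O(1/K)$ over every slab. It is therefore bounded, which gives the kernel bounds. □

The next lemma is the source of the median in the upper bound.

**Lemma 2.** *Let $\gamma$ and $\gamma^\dagger$ belong to parameters $(\phi,\sigma^2)$ and $(\phi^\dagger,\sigma^{\dagger2})$ satisfying (H5). Let $\lambda_i$ be the roots belonging to $\phi$, and put $e=\max_{H\le h<H+2p}|\gamma^\dagger(h)-\gamma(h)|$. Then $|\phi^\dagger-\phi|$ is bounded by each of the following:*

- *(a) $C\max_{0\le h\le p}|\gamma^\dagger(h)-\gamma(h)|$;*
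- *(b) $CH^{2p}e|\lambda_k|^{-H}$, where $k=\lfloor p/2\rfloor+1$;*
- *(c) $CH^{2p}e|\lambda_k|^{-H}+C|\gamma^\dagger(0)-\gamma(0)|$, if $p=2k$ is even.*

*Proof.* Part (a) follows from the Yule–Walker equations, whose matrices have uniformly bounded inverses.

All roots lie in a fixed compact annulus $\mathbb A$ inside the punctured unit disc. We write $\Psi[z_1,\dots,z_i]$ for a divided difference, with repeated nodes allowed. We need two facts about nodes $z_1,\dots,z_l\in\mathbb A$, $l\le2p$, ordered by decreasing modulus.

First, let $\Psi$, $G$ and $1/G$ be holomorphic on a fixed neighborhood of $\mathbb A$, with $|1/G|\le C$ there. Then
$$
|\Psi[z_1,\dots,z_i]|\le CH^{i-1}|z_i|^{-H}\max_{H\le h<H+l}|(z^hG\Psi)[z_1,\dots,z_l]|. \tag{A1}
$$
Indeed, multiplying a function by $\prod_{u>j}(z-z_u)$ removes the nodes $z_{j+1},\dots,z_l$ from its divided difference. Thus every $(z^HG\Psi)[z_1,\dots,z_j]$ is bounded by $C$ times the maximum in (A1). A divided difference of $z^{-H}$ on $j$ nodes is, up to sign, a sum of $\binom{H+j-2}{j-1}$ monomials of degree $H+j-1$ in their reciprocals. Those of $1/G$ are bounded by Cauchy's formula. Leibniz's rule now gives (A1).

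Second, if $R$ is a polynomial of degree less than $l$ in $z+1/z$, then its coefficient norm satisfies
$$
\|R\|\le C\max_{i\le l}|R[z_1,\dots,z_i]|. \tag{A2}
$$
The map $z\mapsto z+1/z$ is injective and conformal on the punctured disc, so the right-hand side vanishes only for $R=0$. Continuity in the nodes and compactness make the constant uniform.

Let $k$ be as in (b) or (c), and put $\tau=H^pe|\lambda_k|^{-H}$. We may assume $\tau\le H^{-p}$, because the claims are trivial otherwise. With $G(z)=\sigma^2z^{p-1}/\prod_i(1-\lambda_iz)$, formula (2) reads
$$
\gamma(h)=(z^hG)[\lambda_1,\dots,\lambda_p]\qquad(h\ge0).
$$
Write $F^\dagger(z)=\sum_jF_j^\dagger z^j$. The recursion satisfied by $\gamma^\dagger$ yields
$$
(z^hGF^\dagger)[\lambda_1,\dots,\lambda_p]=\sum_jF_j^\dagger(\gamma-\gamma^\dagger)(h+j)=O(e)\qquad(H\le h<H+p).
$$
By (A1), $F^\dagger[\lambda_1,\dots,\lambda_i]=O(\tau)$ for $i\le k$. Subtracting the Newton interpolant shows that $F^\dagger$ is within $C\tau$ of a monic polynomial that has $\lambda_1,\dots,\lambda_k$ among its zeros.

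If two monic polynomials of degree $p$ have bounded coefficients differing by $O(\tau)$, their zeros can be matched within $O(\tau^{1/p})$ (Ostrowski, 1940). Hence $|\lambda_k^\dagger|\ge|\lambda_k|-C/H$. Let $z_1,\dots,z_{2p}$ be the roots of $FF^\dagger$, ordered by decreasing modulus. It follows that $|z_{2k}|^{-H}\le C|\lambda_k|^{-H}$.

Now put $R=P-P^\dagger$. By (2),
$$
\gamma^\dagger(h)-\gamma(h)=\frac1{2\pi\mathrm i}\oint\frac{z^{h-1}R}{PP^\dagger}\,dz=(z^{h+1}GG^\dagger R)[z_1,\dots,z_{2p}]. \tag{A3}
$$
There is no pole at zero because $z^pR$ is a polynomial. By (A1), $R[z_1,\dots,z_i]=O(\tau)$ whenever $i\le p+1$ and $|z_i|\ge|z_{2k}|$. In case (b), this covers all $i\le p+1$, and (A2) gives $\|R\|\le C\tau$. The same holds in case (c) if $|z_{p+1}|=|z_p|$.

In the remaining case, $\{z_1,\dots,z_p\}$ is closed under conjugation. On the unit circle, $D=\prod_{i\le p}(z+1/z-z_i-1/z_i)$ is then real, of constant sign and bounded away from zero. Write $R=uD+R_1$ with $u$ constant and $\deg R_1<p$. By (A2), $\|R_1\|\le C\tau$. Taking $h=0$ in (A3) gives $|u|\le C\tau+C|\gamma^\dagger(0)-\gamma(0)|$.

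Finally, (a) and (A3) imply $|\phi^\dagger-\phi|\le C\|R\|$, which completes the proof. □

The last lemma is a standard moment comparison; see Cai and Low (2011) for the method.

**Lemma 3.** *Let $\mathbf S$ and $\mathbf S'$ be centered random vectors in $\mathbb R^l$ whose coordinates have $L^k$-norm at most $\tau\sqrt k$ for all $k\ge1$, where $6l\tau^2\le1$. Add an independent standard normal vector to each. For any integer $q\ge1$, the squared Hellinger distance between the resulting laws is at most*
$$
2\sum_{|\mathbf k|\le q}(\mathbb E\mathbf S^{\mathbf k}-\mathbb E\mathbf S'^{\mathbf k})^2+16(3l\tau^2)^{q+1}.
$$

*Proof.* Relative to the standard normal law, the first density is
$$
\mathbb E\exp(y\cdot\mathbf S-|\mathbf S|^2/2)=\sum_{\mathbf k}\mathbb E\mathbf S^{\mathbf k}\,\mathrm{He}_{\mathbf k}(y)/\mathbf k!,
$$
where $\mathrm{He}_{\mathbf k}$ are the Hermite polynomials. It is at least $1/2$ by Jensen's inequality. By orthogonality, the squared Hellinger distance is at most $2\sum_{\mathbf k}(\mathbb E\mathbf S^{\mathbf k}-\mathbb E\mathbf S'^{\mathbf k})^2/\mathbf k!$. The terms of total degree $k$ in this sum add up to at most $4\tau^{2k}k^kl^k/k!\le4(3l\tau^2)^k$. □

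## APPENDIX B: PROOF OF THEOREMS 1 AND 2

### Proof of Theorem 1

The blocks in use are separated by gaps of length $b$. By the coupling lemma of Berbee (1979), they can be replaced by independent blocks with the same laws, at a total variation cost of at most $TC_0a_0^b\to0$. We make this replacement. For large $T$, the times $t$ and $t-h$ lie in the same block whenever $t\in\mathcal T_3'$.

*Pilot estimators.* Put $\tau=bT^{-1/4}$. Each of the $O(T^{1/4})$ distinct averages $\tilde\mu_t$ has bias $O(T^{-1/4})$ and variance $O(bT^{-3/4})$. By Chebyshev's inequality, $\max_t|\tilde\mu_t-\mu_t|\le C\tau$ with probability $1-O(1/b)$.

The histograms have bias $O(T^{-1/4})$. Bernstein's inequality, applied to each cell and each position within the blocks, bounds their stochastic errors by $\tau$ outside an event of probability $O(Te^{-cb})$. All one- and two-dimensional marginals of $\tilde p_X-p_X$ are then bounded by $C\tau$. From now on, we condition on data in $\mathcal T_0$ for which these bounds hold.

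*Bias.* Let $\Pi_K$ be the $L^2(p_X)$-projection onto $\mathcal V_K$. By Lemma 1, $\|m-\Pi_Km\|_\infty\le CK^{-s}$. For any slab $E$,
$$
\int_E(\mathbb E\hat m_{i,K}-\Pi_Km)\,\tilde p_X=\int_E(\Pi_Km)(p_X-\tilde p_X)+O(\tau/K)=O(\tau/K),
$$
because $\Pi_Km$ is a sum of bounded univariate functions. Lemma 1 gives $\|\mathbb E\hat m_{i,K}-\Pi_Km\|_\infty\le C\tau$.

By (H4), the bias of $\hat\gamma(h)$ is thus an average of terms $\mathbb E[w_1(X_t)w_2(X_{t-h})]$, where, in supremum norm,
$$
w_1=m-\Pi_{K_h}m+O(\tau),\qquad w_2=m-\Pi_Tm+O(\tau).
$$
For $h=0$, the inclusion $\mathcal V_T\subset\mathcal V_{K_0}$ and orthogonality bound each term by
$$
C(K_0^{-2s}+\tau T^{-s}+\tau^2)\le Cb^2e_0.
$$
Here we used $1/4+s\ge4s/(1+4s)$.

For $h\ge1$, both $w_i$ have mean $O(\tau)$. Moreover, $K_h^{-s}\ge cT^{-1/4}$ by (4), since $2s(1-s)/(1+2s)\le1/4$. The covariance inequality for bounded $\alpha$-mixing variables and (4) now give the bound
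$$
C\tau^2+Cb^2a^hK_h^{-s}T^{-s}\le Cb^2\big(T^{-1/2}+a^hT^{-3s}e_h^{-2s}\big)\le Cb^2e_h.
$$

*Variance.* Fix one position within the blocks for each of $\mathcal T_1$, $\mathcal T_2$ and $\mathcal T_3'$. Then $\hat\gamma(h)$ is the average, over these choices, of statistics $n^{-3}\sum_{t_1,t_2,t_3}\Psi_{t_1t_2t_3}$ with
$$
\Psi_{t_1t_2t_3}=\{Z_{t_3}-\mathcal K_{K_h}(X_{t_3},X_{t_1})Z_{t_1}\}\{Z_{t_3-h}-\mathcal K_T(X_{t_3-h},X_{t_2})Z_{t_2}\}.
$$
Distinct indices refer to independent blocks. The variance of such a statistic is therefore at most $\sum_{\emptyset\ne S\subset\{1,2,3\}}n^{-|S|}v_S$, where $v_S$ bounds the second moment of the conditional expectation of $\Psi$ given the blocks of $t_i$, $i\in S$. Lemma 1 and (H4) give
$$
v_1,v_2,v_3\le C,\qquad v_{13}\le CK_h,\qquad v_{23},v_{12}\le CT,\qquad v_{123}\le CK_hT.
$$
For $v_{12}$, note that $\mathbb E[\mathcal K_{K_h}(X_t,x)\mathcal K_T(X_{t-h},x')]$ has supremum norm $O(T)$ and $L^1$-norm $O(1)$ as a function of $(x,x')$.

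Hence $\operatorname{Var}\hat\gamma(h)\le Cb^3K_h/T^2\le Cb^3e_h^2$. A deviation from the mean exceeding $b^2e_h$ at some lag has probability $O(H/b)\to0$. □

### Proof of Theorem 2

It suffices to treat $d=1$, since further covariates can be taken independent and uniform. Interchanging the labels if necessary, assume $\Delta_0\ge0$. We write $x\lesssim y$ if $x\le\Lambda^Cy$ for large $T$, with $C$ independent of $A$.

Fix an integer $q\ge1/s$. All random coefficients below are independent copies of a symmetric, finitely supported variable $\xi$ whose first $2q$ moments are standard normal. Gauss–Hermite quadrature provides such a variable. For $0\le k\le q$, it satisfies
$$
\mathbb E[\mathrm{He}_k(\xi)e^{z\xi}]=z^k\,\mathbb Ee^{z\xi}+O(z^{q+1})\qquad(z\to0). \tag{B1}
$$

**Step 1: A pair of random functions for each lag.** Put
$$
N=\lceil T\Lambda\rceil,\qquad N_j=2^jN,\qquad \delta_j=\Lambda^{-1}(WN_j)^{-s}\quad(j\ge-1),
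$$
where the positive integer $W\lesssim1$ is specified in Step 2. Let $\psi$ be a Lipschitz function that equals one on $[0,1]$ and vanishes outside $(-1,2)$. For $1\le h\le H$, set $J=J_h=\lceil\log_2(Te_h^2)\rceil$ and, for $u\in[0,1]$,
$$
f_h(u)=\sum_{j=0}^{J+1}\delta_j\sum_i\xi_{hji}\,\psi(N_ju-i),\qquad g_h(u)=\sum_{j=0}^{J+1}\delta_j\sum_i\zeta_{hji}\,\psi(N_ju-i).
$$
We call $j$ the level. The two families of coefficients will be coupled through the form
$$
Q(x,y)=\sum_{j=0}^{J+1}x_jy_{J+1-j}-\sum_{j=0}^Jx_jy_{J-j}=x_{J+1}y_0+\sum_{j=0}^Jx_j(y_{J+1-j}-y_{J-j}).
$$
Its sign pattern is that of the sparse grid combination formula (Griebel, Schneider, & Zenger, 1992).

Suppose that we substitute $x_j=\alpha$ for $j>j^*$ and $y_l=\beta$ for $l>l^*$, where $-1\le j^*,l^*\le J+1$. The second expression for $Q$, and the symmetry of $Q$, show the following.

- **(Q1)** If $j^*+l^*<J$, the sum telescopes to $Q=\alpha\beta$.
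- **(Q2)** In all cases, $Q$ no longer involves $x_j$ for $j<J-l^*$ or $y_l$ for $l<J-j^*$.

Let $\tanh_q$ be the Taylor polynomial of $\tanh$ of order $q$. Define $B_h(u,v)$ by expanding $\tanh_q\{\Delta_hQ(x,y)\}$ into monomials and replacing
$$
x_j^k\ \text{ by }\ \delta_j^{-k}\mathrm{He}_k(\xi_{h,j,\lfloor N_ju\rfloor}),\qquad y_l^k\ \text{ by }\ \delta_l^{-k}\mathrm{He}_k(\zeta_{h,l,\lfloor N_lv\rfloor}). \tag{B2}
$$
In the variables $\delta_jx_j$ and $\delta_ly_l$, the absolute coefficients of $\Delta_hQ$ sum to at most
$$
c_h:=\frac{(2J+3)|\Delta_h|}{\delta_0\delta_{J+1}}\lesssim\Lambda^{-A}e_h^{1+2s}T^{3s}\lesssim\Lambda^{-A}a^h,
$$
by (4) and (5). For large $A$, it follows that $|B_h|\le Cc_h\le a^h/\Lambda$.

For lag zero, put $N_*=\lceil T^2e_0^2\rceil$, $\psi_0(u)=\cos(\pi u/2)1(|u|\le1)$ and
$$
f_0(u)=\sqrt{2\Delta_0}\,\sum_i\xi_{0i}\,\psi_0(N_*u-i).
$$
Note that $\sum_i\psi_0^2(u-i)=1$, and that $N_*\ge N$ for large $T$.

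**Step 2: The covariate process.** Let $\mathcal S$ be the family of nonempty sets $S\subset\{1,\dots,H\}$ with $\prod_{h\in S}a^{h/2}\ge T^{-2}$. Such sets have $\sum_{h\in S}h\le C\log T$. With $x=(\log T)^{-1/2}$, we get
$$
|\mathcal S|\le e^{Cx\log T}\prod_{h\ge1}(1+e^{-xh})\le\Lambda^{C+1}.
$$
The omitted sets satisfy
$$
\sum_{S\notin\mathcal S,\ S\ne\emptyset}\ \prod_{h\in S}a^h\le T^{-2}\prod_{h\ge1}(1+a^{h/2})\le CT^{-2}. \tag{B3}
$$

Choose $W=2^w\in(|\mathcal S|,2|\mathcal S|]$ and identify $\{0,\dots,W-1\}$ with $\mathbb F_2^w$. There are characters $\chi_1,\dots,\chi_H$ of this group such that $\prod_{h\in S}\chi_h$ is nontrivial for every $S\in\mathcal S$. Indeed, a random choice fails with probability at most $|\mathcal S|/W<1$.

Fix the coefficients. Let $(V_t,U_t)$, $t\in\mathbb Z$, be independent and uniform on $\{0,1\}\times[0,1)$. Given these variables, draw the $I_t$ independently with probabilities
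$$
\mathbb P(I_t=i\mid V,U)=\frac1W\Big\{1+\sum_{S\in\mathcal S}\prod_{h\in S}\chi_h(i)(-1)^{V_{t-h}}B_h(U_{t-h},U_t)\Big\}, \tag{B4}
$$
and put $X_t=(2I_t+V_t+U_t)/(2W)$.

The probabilities in (B4) sum to one by the choice of the characters, and the expression in braces is $1+O(1/\Lambda)$. The process is stationary, and its lagged joint densities are at most 2. Averaging over the $V_{t-h}$ shows that $X_t$ is uniform.

To bound the mixing coefficient at distance $k$, modify (B4) for each $t\ge k$ by keeping only the sets $S\subset\{1,\dots,t-1\}$. This makes $(X_t)_{t\ge k}$ independent of $(X_t)_{t\le0}$. It changes their joint law by at most $C\sum_{t\ge k}a^t/\Lambda$ in total variation. Property (b) follows.

**Step 3: The regression functions.** For $x=(2i+v+u)/(2W)$, define
$$
m_1^\pm(x)=\min\{1,Nu,N(1-u)\}\Big[(-1)^vf_0^\pm(u)+\sum_{h=1}^H\big\{(-1)^vf_h(u)\pm\chi_h(i)g_h(u)\big\}\Big],
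$$
where $f_0^+=f_0$ and $f_0^-=0$. These functions are continuous and integrate to zero.

Each term of level $j$ is bounded by $C\delta_j$ and has Lipschitz constant at most $C\delta_jWN_j$. Its $s$-Hölder norm is therefore at most $C\delta_j(WN_j)^s=C/\Lambda$, and there are $O(\log^2T)$ such terms. The term with $f_0$ has Hölder norm at most $C\sqrt{\Delta_0}(WN_*)^s\lesssim\Lambda^{-A/2}$. This proves (c) for large $A$.

Add independent Gaussian errors with autocovariance $\gamma_\pm$, and let $\mathbb P_\pm$ be the resulting mixtures over the coefficients. It remains to bound their distance.

**Step 4: Separating the lags.** Let $T'=T+H$. We reveal the design variables $(V_t,U_t)_{1-H\le t\le T'}$ and $(I_t)_{1\le t\le T'}$, which have the same law under both hypotheses. Put $\omega_{ht}=\chi_h(I_t)(-1)^{V_{t-h}}$.

By (B3), the likelihood of the design is proportional to
$$
\{1+O(T^{-1})\}\prod_{h=1}^H\prod_{t=1}^{T'}\{1+\omega_{ht}B_h(U_{t-h},U_t)\},
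$$
uniformly in the coefficients. At a total variation cost of $O(1/T)$, we may thus assume that the posterior density of the coefficients relative to their prior is proportional to this double product. Coefficients belonging to different lags are then conditionally independent.

For $1\le t\le T'$ and $1\le h\le H$, consider the observations
$$
\begin{aligned}
O_{ht}&=f_h(U_{t-h})+|\Delta_h|^{1/2}G_{ht}+\Lambda^{-1}G'_{ht},\\
O'_{ht}&=\pm\big\{g_h(U_t)-\omega_{ht}\operatorname{sgn}(\Delta_h)|\Delta_h|^{1/2}G_{ht}\big\}+\Lambda^{-1}G''_{ht},
\end{aligned}
$$
where all the $G$'s are independent standard normal variables. Let $O_{0t}$ equal $f_0(U_t)+\Lambda^{-1}G'_{0t}$ under $+$, and $\sqrt{2\Delta_0}\,G_{0t}+\Lambda^{-1}G'_{0t}$ under $-$.

With probability $1-O(1/\Lambda)$, all revealed $U_t$ lie in $[1/N,1-1/N]$. On this event, for $1\le t\le T$,
$$
(-1)^{V_t}O_{0t}+\sum_{h=1}^H\big\{(-1)^{V_t}O_{h,t+h}+\chi_h(I_t)O'_{ht}\big\}
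$$
equals $m_1^\pm(X_t)$ plus stationary Gaussian noise. The conditional law of this noise depends neither on the design nor on the coefficients, and its spectral density tends to zero uniformly. Its autocovariance vanishes beyond lag $H$. At lags $0\le h\le H$, it is larger under $-$ than under $+$ by exactly $2\Delta_h$.

Since the spectral density of $\gamma_+$ is bounded below, we can add an independent Gaussian process, the same under both hypotheses, that makes the total autocovariance under $+$ equal to $\gamma_+$. Under $-$, the total then agrees with $\gamma_-$ up to lag $H$ and with $\gamma_+$ beyond it. The Gaussian Kullback–Leibler formula and Pinsker's inequality show that replacing it by $\gamma_-$ costs at most $C(T\sum_{h>H}\Delta_h^2)^{1/2}\to0$ in total variation.

It therefore suffices to compare the conditional laws of the variables $O$ and $O'$ given the design.

**Step 5: Clusters.** Call $U_t$ and $U_{t'}$ close if $|\lfloor NU_t\rfloor-\lfloor NU_{t'}\rfloor|\le3$. For fixed $h\ge1$, join distinct $t,t'\in\{1,\dots,T'\}$ if $U_{t-k}$ and $U_{t'-k}$ are close for $k=0$ or $k=h$. We call the connected components clusters. Different clusters involve disjoint sets of coefficients, so their observations are conditionally independent.

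Suppose that some cluster contains two times differing by $h$. Take a shortest path $t_0,\dots,t_l$ among those with $t_l=t_0+h$. The sets $\{t_i,t_i-h\}$ are pairwise disjoint, except for those of the two endpoints. The path imposes closeness on $l$ index pairs $\{t_{i-1}-k_i,t_i-k_i\}$ with $k_i\in\{0,h\}$.

These pairs form a forest. A cycle would have to use all of them, which would force $k_1=\dots=k_l$ and $t_0=t_l$. For given times and given $k_i$, the probability of the path is hence at most $(7/N)^l$. The probability that such a path exists is at most $\sum_{l\ge1}(14T'/N)^l=O(1/\Lambda)$.

If no such path exists, the sets $\{t,t-h\}$ within each cluster are disjoint. By Cayley's formula, the expected number of trees on $l+1$ times with disjoint index sets is at most $eT'(14eT'/N)^l$. For $l=\lceil3\sqrt{\log T}\rceil$, this is $O(1/T)$.

A union bound over $h$ gives an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$, determined by the variables $\lfloor NU_t\rfloor$. On $\mathcal E$, every cluster has size $O(\sqrt{\log T})$ and no cluster for lag $h$ contains two times differing by $h$.

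For a cluster $\mathcal C$, let $j^*$ be the largest $j\in\{0,\dots,J+1\}$ such that $|U_{t-h}-U_{t'-h}|\le3/N_j$ for some distinct $t,t'\in\mathcal C$. Set $j^*=-1$ if there is no such $j$. Define $l^*$ in the same way from the variables $U_t$, $t\in\mathcal C$.

Given all $\lfloor NU_t\rfloor$, the $U_t$ are independent and uniform on their cells. On $\mathcal E$, the numbers $j^*$ and $l^*$ depend on disjoint sets of these variables. Conditionally on the cells, therefore,
$$
\mathbb P(j^*=j,\ l^*=l)\le C|\mathcal C|^4\,2^{-j-l}. \tag{B5}
$$

**Step 6: Moments within a cluster.** Fix $h\ge1$, a design in $\mathcal E$ and a cluster $\mathcal C$. Note that $C^{|\mathcal C|}\lesssim1$. Let $\mathbf S$ be the vector $(O_{ht},O'_{ht})_{t\in\mathcal C}$ under $+$, with the terms in $G'$ and $G''$ removed. It is centered, because the posterior is invariant under a sign change of all coefficients.

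Up to a normalizing factor in $[1/2,2]$, the moment generating function of $\mathbf S$ is $\mathcal M_0\mathcal M$, where
$$
\begin{aligned}
\mathcal M_0(\alpha,\beta)&=\exp\sum_{t\in\mathcal C}\big\{\tfrac12|\Delta_h|(\alpha_t^2+\beta_t^2)-\omega_{ht}\Delta_h\alpha_t\beta_t\big\},\\
\mathcal M(\alpha,\beta)&=\mathbb E\prod_{t\in\mathcal C}\{1+\omega_{ht}B_h(U_{t-h},U_t)\}\,e^{\alpha_tf_h(U_{t-h})+\beta_tg_h(U_t)},
\end{aligned}
$$
and the expectation refers to the prior. Passing to hypothesis $-$ replaces $\beta$ by $-\beta$. We therefore have to bound the Taylor coefficients of total degree at most $q$ that have odd degree in $\beta$.

For $j>j^*$, the coefficient $\xi_{h,j,\lfloor N_jU_{t-h}\rfloor}$ occurs only in the factor with index $t$. Its multiplier in the exponent is exactly $\alpha_t\delta_j$. By (B1), we may substitute $x_j=\alpha_t$ in that factor before applying (B2), without changing $\mathcal M$ up to degree $q$. Likewise, we may substitute $y_l=\beta_t$ for $l>l^*$. Call the resulting factors $1+\omega_{ht}\tilde B_t$.

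*Case $j^*+l^*<J$.* By (Q1), $\tilde B_t=\tanh_q(\Delta_h\alpha_t\beta_t)$. Now $(1+\tanh z)e^{-z}=1/\cosh z$ is even, and $f_h$ and $g_h$ are independent and symmetric under the prior. So all the odd coefficients vanish up to degree $q$.

*Case $j^*+l^*\ge J$.* By (Q2), the levels $j<J-l^*$ of $f_h$ and $l<J-j^*$ of $g_h$ do not occur in any $\tilde B_t$. They split off as a factor $\mathcal M_1$ that is even in $\beta$. Call the remaining factor $\mathcal M_2$, and consider it on the complex polydisc
$$
|\alpha_t|\le1/\delta_{J-l^*},\qquad|\beta_t|\le1/\delta_{J-j^*}.
$$
There, $|\delta_j\alpha_t|\le1$ for $j>j^*$ and $|\delta_l\beta_t|\le1$ for $l>l^*$, so $|\tilde B_t|\le Cc_h$. The exponent in $\mathcal M_2$ is $O(|\mathcal C|)$, because the $\delta_j$ decrease geometrically. Deleting the $\tilde B_t$ thus changes $\mathcal M_2$ by at most $C^{|\mathcal C|}c_h$, and it leaves a function that is even in $\beta$.

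Moreover, $\mathcal M_2(-\alpha,-\beta)=\mathcal M_2(\alpha,\beta)$. Every monomial of odd degree in $\beta$ hence contains at least one $\alpha_t$ and at least one $\beta_{t'}$. By Cauchy's inequality, its coefficient is at most
$$
C^{|\mathcal C|}c_h\,\delta_{J-l^*}\,\delta_{J-j^*}\lesssim|\Delta_h|\,2^{s(j^*+l^*-J)}.
$$
Up to degree $q$, the coefficients of $\mathcal M_0$ that are odd in $\beta$ are $O(|\Delta_h|)$. All coefficients of $\mathcal M_0$, $\mathcal M_1$ and $\mathcal M_2$ are $\lesssim1$, by Cauchy's inequality on the unit polydisc.

Combining the two cases, each moment of order at most $q$ differs between the hypotheses by an amount
$$
\lesssim|\Delta_h|\,2^{s(j^*+l^*-J)}\,1(j^*+l^*\ge J). \tag{B6}
$$

**Step 7: Summation.** Apply Lemma 3 to $\Lambda\mathbf S$ and its counterpart under $-$. By (4), we may take $\tau\lesssim T^{-s}$, so the remainder in that lemma is $\lesssim T^{-2}$. There are at most $T'$ clusters, and squared Hellinger distances are subadditive over products. By (B5) and (B6), the expected contribution of lag $h$ on $\mathcal E$ is
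$$
\lesssim T\Delta_h^2\sum_{\substack{-1\le j,l\le J+1\\ j+l\ge J}}2^{2s(j+l-J)-j-l}+T^{-1}\lesssim T\Delta_h^2\,2^{-J}+T^{-1}\lesssim\Lambda^{-2A}.
$$

For lag zero, join $t$ and $t'$ if $|U_t-U_{t'}|\le2/N_*$. The components are conditionally independent, and on $\mathcal E$ they have size $O(\sqrt{\log T})$. For a singleton, the moments agree up to order $q$ because $\sum_i\psi_0^2(u-i)=1$. The expected number of other components is $O(T^2/N_*)$, and their moments differ by $O(\Delta_0)$. By Lemma 3, the expected contribution is $\lesssim T^2\Delta_0^2/N_*+T^{-1}\lesssim\Lambda^{-2A}$.

For large $A$, the sum over $0\le h\le H$ tends to zero. The expected conditional total variation distance therefore tends to zero, and Step 4 completes the proof. □

## APPENDIX C: PROOF OF THEOREMS 3 AND 4

### Proof of Theorem 3

On the event in Theorem 1, the definition of the estimator gives
$$
|\gamma(h;\hat\phi,\hat\sigma^2)-\gamma(h)|\le C(\log T)^4e_h\qquad(0\le h<H+2p).
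$$
We have $e_h=T^{-1/2}$ for $h\ge H$, and $|\lambda_i|^{-H}\le CM^{\kappa_i}$. Lemma 2 thus yields
$$
|\hat\phi-\phi|\le C(\log T)^{2p+4}\,T^{-1/2}M^{x}
$$
for $x=1/(1+2s)$, for $x=\kappa_{\lfloor p/2\rfloor+1}$ and, if $p$ is even, for $x=\max\{\kappa_{p/2},1/(1+4s)\}$. The smallest of these values is $\kappa(\phi)$. □

### Proof of Theorem 4

Write $\kappa=\kappa(\phi^0)$, and let $\lambda_i$ and $P_0$ belong to $(\phi^0,1)$. Let $k$ be the number of indices $i$ with $\kappa_i<\kappa$. Let $\iota=1$ if $1/(1+4s)<\kappa$, and $\iota=0$ otherwise. At most $p$ entries of the list in (3) lie strictly below its median, so
$$
2k+\iota\le p. \tag{C1}
$$

*The two autoregressions.* Factor $P_0=DE$ with $D=\prod_{i\le k}(z+1/z-\lambda_i-1/\lambda_i)$. The factors are real polynomials in $z+1/z$ without common zeros. The zeros of $E$ inside the unit disc have modulus at most $a^\kappa$.

If $\iota=0$, put $L=1$. If $\iota=1$, put $L=z+1/z-x_0$, with the real number $x_0$ chosen so that $L/E^2$ has mean zero on the unit circle. With $A$ from Theorem 2, define
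$$
P_\pm=P_0\pm rD^2L,\qquad r=\Lambda^{-A-1}T^{-1/2}M^\kappa=\Lambda^{-A-1}T^{-\nu(\phi^0)}.
$$
By (C1), for large $T$ these are positive trigonometric polynomials of degree $p$. By the Fejér–Riesz factorization, they belong to causal AR($p$) parameters $(\phi_\pm,\sigma_\pm^2)$. By (2) and the Yule–Walker equations, these parameters are within $Cr$ of $(\phi^0,1)$.

*Separation.* The polynomial $R=D^2L$ is not proportional to $P_0$. If $k\ge1$, it vanishes to a higher order at $\lambda_1$. If $k=0$, it is constant or changes sign on the unit circle.

Let $\langle\cdot\rangle$ denote the mean over the unit circle. The normalized polynomial $P/\langle P\rangle$ is a Lipschitz function of $\phi$ alone, and
$$
\frac{P_+}{\langle P_+\rangle}-\frac{P_-}{\langle P_-\rangle}=2r\,\frac{R\langle P_0\rangle-P_0\langle R\rangle}{\langle P_+\rangle\langle P_-\rangle}.
$$
Hence $|\phi_+-\phi_-|\ge cr$.

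*Verification of (5).* The large roots cancel exactly in the difference of the spectral densities. By (2),
$$
\Delta_h=\frac r{2\pi\mathrm i}\oint_{|z|=1}\frac{z^{h-1}L}{E^2-r^2D^2L^2}\,dz. \tag{C2}
$$
On the annulus $a^\kappa(1+1/H)\le|z|\le1$, we have $|E|\ge cH^{-p}$, while $r=o(H^{-p})$. Moving the contour to the inner circle gives
$$
|\Delta_h|\le CH^{2p}\Lambda^{-A-1}\,T^{-1/2}(a^hM)^\kappa\,(1+1/H)^h.
$$
Since $\kappa\le1/(1+2s)$, this is at most $\Lambda^{-A}e_h$ for $1\le h\le H$ and large $T$. Summing the geometric tail gives $T\sum_{h>H}\Delta_h^2\to0$.

If $\iota=0$, then $\kappa\le1/(1+4s)$, and the same bound covers $h=0$. If $\iota=1$, then (C2) and the choice of $L$ give
$$
|\Delta_0|\le Cr^3\le\Lambda^{-A}T^{-6s}\le\Lambda^{-A}e_0.
$$
So (5) holds in both cases.

*Conclusion.* Theorem 2 provides mixtures $\mathbb P_\pm$ of members of $\mathcal P_T(\phi^0)$ with parameters $\phi_\pm$. Here (H1) holds because $\beta$-mixing coefficients are subadditive for independent processes. For any estimator $\check\phi$, the two events $\{|\check\phi-\phi_\pm|\le cr/3\}$ are disjoint. Therefore
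$$
\mathbb P_+(|\check\phi-\phi_+|>cr/3)+\mathbb P_-(|\check\phi-\phi_-|>cr/3)\ge1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\to1.
$$
This proves the theorem with $C=A+2$. □

### Proof of Corollary 1

The function $\nu$ is continuous in $(\phi,s)$. For $s>0$, the claim thus follows from Theorems 3 and 4. For $s=0$, Theorem 3 gives the upper bound. The lower bound follows from the inclusion $\mathcal P(s',a)\subset\mathcal P(0,a)$ by applying Theorem 4 and letting $s'\downarrow0$. Finally, for $s=0$, (3) reduces to $\kappa(\phi)=\min\{\kappa_{\lfloor p/2\rfloor+1},1\}$. □
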